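# Finite Entanglement Range of Sparse Random Quantum Networks with Stabiliser Repeaters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum internet should deliver entanglement at a rate that does not depend on the separation of its users. Flooding capacities suggest that good connectivity is enough, but they allow repeaters to process arbitrarily long blocks of channel uses. Some lattices are known to reach any distance at a fixed block length. In this work, we show that sparse random networks cannot, provided that the links are Pauli channels on which every error can occur and the repeaters perform stabiliser operations. In almost every large regular network, users beyond a fixed number of hops are left in an exactly separable state, even with adaptivity and post-selection. The same holds for Erdős–Rényi networks of fixed mean degree, and when a small constant fraction of the repeaters is unrestricted. On random regular networks with links of positive hashing rate, the block length needed to cross $D$ hops is $\Theta(\log D)$, as on a single chain. Under the same link and repeater assumptions, we also rule out entanglement percolation in two-dimensional random networks of bounded mean degree and sufficiently high nodal density.

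## I. Introduction

Long-distance entanglement is the basic service of a quantum internet. Direct transmission is limited by the Pirandola–Laurenza–Ottaviani–Banchi bound [1], so this service requires repeaters. When they form a network, a multi-path (flooding) protocol achieves a rate equal to the smallest total link capacity across a cut between the users [2].

Harney and Pirandola [3] turned this formula into a design programme whose goal is *end-to-end distance independence*. They studied weakly-regular networks, which are described by their degree and by the number of neighbours shared by adjacent nodes. Their guiding principle is *network cut growth*: if cuts far from the users are large, performance is decided by the users' own links. Related behaviour has been found in random architectures [4].

Flooding rates are attained as the block length, the number of uses of each link that are processed jointly, tends to infinity. In that limit even a chain is distance independent. It is much more demanding to fix the block length and then let the distance grow. Noisy chains fail this test. They need resources logarithmic in their length [5,6], and their entanglement can vanish exactly after finitely many links [7].

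Some networks pass it. Entanglement percolation does so for pure links [8], and three-dimensional cluster states do so for mixed ones [9]. Building on a proposal of Perseguers *et al.* [10], Harley and König recently proved that a planar grid is sufficient [11]. Both of these fault-tolerant schemes use only stabiliser operations.

Random networks seem better placed than any grid, since their cuts grow exponentially and their paths are short. Pure-state entanglement does percolate on them [12]. For full-rank noise, however, previous studies assess particular swapping and purification strategies [13–15]. To our knowledge, it has remained open whether error correction across the whole network can give them unlimited range.

We answer this question negatively for full-rank Pauli links and stabiliser repeaters. The result covers almost all regular networks, although these have the largest flooding rate that their degree permits. It shows that cut growth, degree and neighbour sharing do not guarantee distance independence at fixed block length. The obstruction is of a new kind: protecting a link makes its endpoints predictable from the rest of the network, and a random network has very few predictable links. We do not settle the case in which all repeaters are unrestricted.

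Section II introduces the model. Section III presents the results and their mechanism, and Section IV compares random networks with chains and lattices. Formal statements and complete proofs are in the Supplementary Material.

## II. Quantum Networks at Finite Block Length

### A. Links, Repeaters and Protocols

A network is a finite simple graph $\mathcal N=(P,E)$. Two nodes $a,b$ are the end-users, and all others are repeaters. We write $D$ for the number of links on a shortest path between the users.

Each link is a qubit Pauli channel whose four probabilities are all at least some $p>0$. Depolarising noise of any positive strength is an example, and different links may have different channels. Our impossibility results also allow heralded loss, which a receiver can simulate by discarding qubits.

A protocol of *block length* $n$ uses each link at most $n$ times, in either direction. These uses may be interleaved with local operations and unlimited classical communication. The protocol may be designed with full knowledge of the network.

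A *stabiliser repeater* can prepare $|0\rangle$, apply Clifford gates, measure Pauli operators and discard qubits, all under arbitrary classical control. Its operations are noiseless and its memory is unlimited. This includes entanglement swapping, recurrence and hashing purification, stabiliser codes and graph-state schemes. A *stabiliser protocol* uses only such repeaters. The end-users are always unrestricted.

### B. Flooding and Distance Independence

If all links have two-way capacity $\mathcal C$, flooding achieves the rate [2]

$$
\mathcal C^m=\mathcal C\,\min_{\tilde C}|\tilde C|, \tag{1}
$$

where $\tilde C$ ranges over the cut-sets between the users. A uniformly random $k$-regular network with $k\ge3$ is $k$-connected and an expander with high probability [16]. Every pair of users therefore has $\mathcal C^m=k\mathcal C$, the optimal value sought in Ref. [3].

We ask for much less than this rate. We only ask whether a protocol of block length $n$ can leave the users entangled for *some* measurement record, however unlikely. If it cannot, repetition does not help either. Repeaters that keep no quantum memory between blocks then deliver a rate of exactly zero, even if the users process all blocks jointly.

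## III. Random Quantum Networks

### A. Dilute Networks

Call a random network *$(K,M)$-dilute* if each node has at most $M$ possible neighbours and

$$
\Pr[F\subseteq E]\le (K/M)^{|F|} \tag{2}
$$

for every set $F$ of node pairs. This is the spread condition of probabilistic combinatorics [17]. It says that each link is hard to guess in advance.

Erdős–Rényi networks with $N$ nodes and fixed mean degree are $(K,N)$-dilute for a constant $K$. So are uniformly random $k$-regular networks, with or without the requirement that they contain no triangles.

### B. Entanglement Range

The block length and the noise enter through one parameter,

$$
w=\max\{w_0,\lceil p^{-n}\rceil\}, \tag{3}
$$

where $w_0$ depends only on $K$. Consider a $(K,N)$-dilute network with $N$ nodes, and suppose that $w^{13}\le\ln N$. Theorem 1 shows that, with probability tending to one as $N\to\infty$, users at distance

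$$
D\ge 250\,w\ln w \tag{4}
$$

are left in a separable state by every stabiliser protocol. This holds simultaneously for all such user pairs, protocols and measurement records.

The conclusion survives if any $N\exp(-2w^3)$ repeaters are unrestricted. At fixed $n$ and $p$, entangling even one distant pair therefore requires non-stabiliser operations at a positive fraction of all nodes.

For $n=1$ and weak depolarising noise, Eq. (4) is optimal up to a logarithmic factor. Swapping along one path gives a Werner state of visibility $(1-4p)^D$, which stays entangled up to a distance of order $1/p$.

### C. The Mechanism

A stabiliser protocol propagates Pauli correlations through the network. Call a link *active* if two of these correlations anticommute on it. An inactive link carries only classical information and can be replaced by a separable state without changing the output.

Now open an active link. The rest of the network leaves its two loose ends sharing a Bell pair. By monogamy, either end can be related in this way to at most $n$ others. The protocol thus tells us how to reconnect the ends using $O(n)$ bits, whereas specifying a random link costs about $\log_2M$ bits.

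Suppose that many links remained active while noise erased a positive fraction of them. Reversing the erasures would then give a description of the network that is too short to exist. Consequently, a small part of the noise makes most links inactive. The surviving subgraph is so sparse that it can be dismantled one long chain at a time, and the remaining noise makes each chain exactly separable.

### D. Nodal Density

The obstruction also occurs with short links. Place nodes in the plane, and take the maximum link length as the unit of distance. Suppose that every axis-parallel $2\times2$ square holds at most $M$ nodes, and that pairs within range are linked independently with probabilities at most $K/M$. The probabilities may depend on length, as in a truncated Waxman model. On a sufficiently fine grid with equal probabilities, such networks percolate at any fixed mean degree above one [18].

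Theorem 2 shows that, for $M\ge M_0(K)$ and $p^{-n}\le(\ln M)^{1/14}$,

$$
\Pr[\text{some stabiliser protocol entangles }a,b]\le \exp\!\left(-\frac{|a-b|}{(\ln M)^3}\right) \tag{5}
$$

whenever the Euclidean separation satisfies $|a-b|\ge(\ln M)^3$. The bound is independent of the size of the network. Thus, for any fixed mean degree, noise and block length, sufficiently dense networks of this kind have no entanglement percolation with stabiliser repeaters.

## IV. Comparison with Chains and Lattices

### A. Repeater Chains

Suppose that the links have a positive hashing rate. Encoding and decoding on each link of one shortest path then gives high fidelity with $n=O(\log D)$. On a random regular network, Corollary 1 shows that every stabiliser protocol needs $n=\Omega(\log D)$ to produce any entanglement. All the other paths together improve the required block length by at most a constant factor.

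### B. Weakly-Regular Lattices

Harley and König [11, Theorem 1] produce Bell pairs of fidelity at least $9/10$ over arbitrarily large distances on a square grid. They use a constant-depth nearest-neighbour Clifford circuit and single-qubit measurements, and they tolerate local stochastic Pauli noise below a constant threshold.

The square grid is a subgraph of the triangular lattice. It is also obtained from the honeycomb lattice by contracting one parallel class of links. On either lattice, each gate can be performed by sending a qubit along at most three links and back. For sufficiently weak noise, both lattices therefore have unlimited range at constant block length.

These are the degree-three and degree-six examples of Ref. [3]. Corollary 2 gives networks with exactly the same degrees and neighbour sharing on which stabiliser protocols have finite range at every fixed block length. The parameters of weak-regularity cannot distinguish the two behaviours.

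## V. Conclusion

For full-rank Pauli links and stabiliser repeaters, almost all regular networks lack distance independence at fixed block length, despite their optimal flooding rates. Lattices avoid the obstruction because their links are predictable from the outset.

The results are asymptotic, and our constants are far too large to constrain a network of realistic size. They also do not cover general bosonic links. The main open question is whether non-stabiliser operations at every repeater can restore unlimited range.

---

# Supplementary Material

Section I reduces protocols to operator networks and removes long chains. Section II introduces active links and proves the compression bound. Section III applies it to dilute networks. Sections IV and V prove the two theorems.

Throughout, $K\ge1$ is fixed. The integer $w$ is at least a constant $w_0(K)$, taken large enough for the numerical inequalities below. We assume $p^n\ge1/w$. Since $p\le1/4$, this gives $4^n\le w$. We set

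$$
d=2^n,\qquad \ell=\lceil40\,w\ln w\rceil\le w^2 .
$$

A link *touches* a set of nodes if at least one of its ends is in the set. It lies *inside* the set if both ends are, and *leaves* the set if exactly one is.

## I. Network Outputs and Separability

### A. Configurations

Each end of a link is a *port* of $n$ qubits. Its Hermitian Pauli operators $\sigma_x$ are indexed by $x\in V=\mathbb F_2^{2n}$. The symplectic form $\langle x,y\rangle$ equals $1$ exactly when $\sigma_x$ and $\sigma_y$ anticommute. On several ports we use the sum of these forms. A subspace is *isotropic* if the form vanishes on it.

A positive operator is a *stabiliser effect* if all Pauli operators in its expansion commute. Suppose that $A$ is a stabiliser effect and $\tau$ is one on a subset $Q$ of its qubits. Then $\operatorname{Tr}_Q[A(\tau\otimes I)]$ is also a stabiliser effect. Indeed, any two surviving Pauli terms commute both overall and on $Q$, so they commute on the remaining qubits.

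**Definition 1** (Configuration). A configuration on a graph $H$ with users $a,b$ consists of a Bell-diagonal operator

$$
\rho_e=\sum_{x\in V}c_e(x)\,\sigma_x\otimes\sigma_x,\qquad 0\le\rho_e\le I,
$$

on each link, and a positive operator (effect) $A_v$ on the ports of each repeater. It has *floor* $\mu$ if $\rho_e\ge\mu I$ for every link. Its *output* is the positive operator on the users' ports

$$
\Omega=\operatorname{Tr}_{\rm repeaters}\Big[\Big(\bigotimes_vA_v\Big)\Big(\bigotimes_e\rho_e\Big)\Big]. \tag{S1}
$$

A link that carries a product of positive operators can be *deleted*. A factor at a repeater is absorbed into its effect. A factor at a user is a local tensor factor of the output, which does not affect separability.

**Lemma 1.** *For each complete classical record of a protocol of block length $n$, the users' unnormalised state is obtained by local completely positive maps from the output of a configuration on $\mathcal N$ with floor $1/w$. Stabiliser repeaters have stabiliser effects.*

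**Proof.** Replace each use of a Pauli channel by teleportation over its Choi state [19]. This adds only stabiliser operations. Each link now holds $n$ Choi states, whose product is Bell-diagonal and at least $p^nI$.

Once all outcomes and random choices are fixed, the protocol is a tensor product of local completely positive maps. The effect of a repeater is the identity pulled back through its map.

Stabiliser effects are preserved by Clifford conjugation, tensoring with $I$ and contraction with $|0\rangle\langle0|$. They are also preserved by $A\mapsto\Pi A\Pi$, where $\Pi=(I\pm\sigma)/2$ for a Pauli operator $\sigma$. This map removes the terms that anticommute with $\sigma$ and multiplies the others by $\Pi$. ∎

### B. From Approximate to Exact Separability

When $\Omega=\sum_i\Omega_i$ with all $\Omega_i\ge0$, we say that term $i$ occurs with probability $\operatorname{Tr}\Omega_i/\operatorname{Tr}\Omega$. Zero outputs are ignored. We call $\Omega$ *$\epsilon$-separable* if it is a separable operator plus a positive operator of trace at most $\epsilon\operatorname{Tr}\Omega$.

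If $\rho_e\ge\delta I$, a *test of strength $\delta$* splits the output according to

$$
\rho_e=\delta I+(\rho_e-\delta I). \tag{S2}
$$

In the first term the link is *erased*. Since $\delta I\ge\delta\rho_e$, erasure has probability at least $\delta$, whatever the effects and the other link operators are. This is why post-selection causes no difficulty.

**Lemma 2.** *Fix a graph and its effects. Suppose that the users are not adjacent and touch $j$ links in total. Assume that every choice of link operators with floor $\nu$ gives an $\epsilon$-separable output, where $\epsilon\le(\nu/d)^j$. Then every choice with floor $2\nu$ gives a separable output.*

**Proof.** Test the $j$ user links with strength $\nu$. The term in which all of them are erased equals $cI$, with $c\ge(\nu/d)^j\operatorname{Tr}\Omega$. Every other term has floor $\nu$. Their sum is therefore a separable operator plus some $X\ge0$ with $\operatorname{Tr}X\le c$.

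On any bipartite system, $I+Y$ is separable whenever $Y$ is Hermitian with Hilbert–Schmidt norm at most one [20]. Hence $cI+X$ is separable. ∎

### C. Chains and Pruning

Exact loss of entanglement on noisy chains is known [7]. We prove the quantitative form that we need.

**Lemma 3.** *On a path of $\ell$ links with the users at its ends, every configuration with floor $1/(4w)$ has a separable output.*

**Proof.** Put $\nu=1/(8w)$. Given a configuration with floor $\nu$, test each link in turn with strength $\nu$. Any erasure makes the output a product. The output is therefore $\epsilon$-separable with

$$
\epsilon=(1-\nu)^\ell\le w^{-5}\le\frac1{64w^3}\le(\nu/d)^2 .
$$

Apply Lemma 2 with $j=2$. ∎

Call a graph *pruned* if:

- every link is in the component of a user;
- no repeater has degree one;
- no path of $\ell$ links has only degree-two repeaters as its interior nodes.

**Lemma 4.** *The output of a configuration on $H$ with floor $1/(4w)$ is a sum of outputs on pruned subgraphs of $H$, each tensored with local positive operators at the users.*

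**Proof.** A component without a user contributes a nonnegative scalar. Contracting a degree-one repeater with its link leaves a positive operator on the neighbouring port, so that link can be deleted.

Contracting the interior of a forbidden path leaves a separable operator on its two end ports, by Lemma 3. Expand this operator into products and delete the path in each term.

Each step removes links and leaves the other link operators unchanged, so the process terminates. ∎

## II. Active Links

### A. Sections and Dephasing

Let $W$ be a set of nodes of a graph $H$. Give each $v\in W$ a *label* $L_v$, an isotropic subspace on its ports. For a stabiliser effect, $L_v$ is the span of the indices in its Pauli expansion.

**Definition 2** (Activity). A *section* assigns a vector $x_e\in V$ to each link touching $W$, so that the vectors around each $v\in W$ form an element of $L_v$.

Let $S$ be a set of links inside $W$. A link $e$ inside $W$ is *active given $S$* if there are sections $x,y$ that vanish on $S$ and satisfy $\langle x_e,y_e\rangle=1$.

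Links $e_1,\dots,e_t$ form an *active sequence* if each $e_i$ is active given $\{e_1,\dots,e_{i-1}\}$.

Sections play the role of the Pauli webs of Ref. [21]. The relation between local anticommutation and stabiliser entanglement is due to Ref. [22]. Note that the links of an active sequence are distinct, and that every subsequence is again active.

**Lemma 5.** *Let $W$ be a set of repeaters with stabiliser effects, and let $S$ be a set of erased links inside $W$. The output is a sum of outputs in which every link inside $W$ that is inactive given $S$, including every link of $S$, has been deleted. The other link operators are unchanged, and stabiliser effects remain stabiliser effects.*

**Proof.** Write $x|_v$ for the vectors around node $v$. Expanding Eq. (S1) gives

$$
\Omega=\sum_{(x_e)}\ \prod_ec_e(x_e)\prod_v\operatorname{Tr}(A_v\sigma_{x|_v})\ \sigma_{x|_a}\otimes\sigma_{x|_b}. \tag{S3}
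$$

Every nonzero term restricts to a section that vanishes on $S$. On an inactive link $e$, the values of these sections form an isotropic subspace. Extend it to a maximal isotropic subspace $J_e\subset V$. On all inactive links simultaneously, replace $\rho_e$ by

$$
\tilde\rho_e=\sum_{x\in J_e}c_e(x)\,\sigma_x\otimes\sigma_x
=\frac1d\sum_{y\in J_e}(\sigma_y\otimes I)\rho_e(\sigma_y\otimes I).
$$

No nonzero term of Eq. (S3) is lost, so the output is unchanged.

The operator $\tilde\rho_e$ is positive. It is diagonal in the product of the joint eigenbases of $\{\sigma_x:x\in J_e\}$ on the two ports. It is therefore a nonnegative combination of products of stabiliser states. Expand it and delete the link in each term. ∎

**Lemma 6.** *Suppose that $j$ links leave $W$ and that there is an active sequence of length $t$. Then the induced graph $H[W]$, with suitable labels at all its nodes, has an active sequence of length at least $t-2nj$.*

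**Proof.** Let $\Gamma_i$ be the space of sections vanishing on $e_1,\dots,e_i$. Let $\partial\Gamma_i$ be its restriction to the links leaving $W$. These restrictions form a decreasing chain in a space of dimension $2nj$. Thus $\partial\Gamma_{i-1}=\partial\Gamma_i$ for all but at most $2nj$ indices.

For such an index, take $x,y\in\Gamma_{i-1}$ witnessing the activity of $e_i$. Subtract elements of $\Gamma_i$ with the same values on the leaving links. The resulting sections vanish on those links and are unchanged on $e_1,\dots,e_i$.

They are sections of $H[W]$ when each label is replaced by its subspace vanishing on the leaving links. These new labels are isotropic. ∎

### B. Recovering Links from Their Ends

Consider a graph with a label at every node and with $2t$ *loose ports*, which belong to no link. Sections now also assign vectors to the loose ports. *Joining* two loose ports forces them to carry the same vector.

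Two loose ports $h,h'$ are *partners* if there are sections $x,y$ that vanish on all other loose ports and satisfy $\langle x_h,y_h\rangle=1$. A pairing of the loose ports is *recoverable* if its pairs can be joined in some order so that each consists of partners just before it is joined.

**Lemma 7** (Compression). *At most $4^{nt}$ pairings are recoverable.*

**Proof.** Sum the isotropy relations over all nodes. Each link contributes twice, so any two sections satisfy

$$
\sum_{h\ \rm loose}\langle x_h,y_h\rangle=0. \tag{S4}
$$

In particular, partnership is symmetric. It has two further properties.

*Monogamy.* A port $h$ has at most $n$ partners. To see this, let $h_1,\dots,h_m$ be distinct partners, with witnesses $(x^i,y^i)$. For $i\ne j$, the only loose port on which witnesses from both pairs can be nonzero is $h$. By Eq. (S4), their values at $h$ are orthogonal. The $2m$ vectors $x^i_h,y^i_h$ thus have a nonsingular symplectic Gram matrix, which gives $m\le n$.

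*Persistence.* Partners remain partners when two other ports are joined, because their witnesses vanish on those ports.

We now identify an unknown recoverable pairing by yes/no questions. Fix an order on all pairs of ports. At each step, take the first pair of current partners that has not yet been considered, and ask whether it belongs to the pairing. If it does, join it.

This procedure cannot stop early. Consider the first unjoined pair in a recovery order. All its predecessors have been joined, so by persistence its ports are partners. It has not yet been considered, since otherwise it would have been joined.

Charge each question to whichever of its two ports is joined first, breaking ties arbitrarily. Just before a port is joined, the other ports in all questions charged to it are still loose. By persistence they are still its partners, so by monogamy there are at most $n$ of them.

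Hence there are at most $2nt$ questions. Their answers, padded to length $2nt$, determine the pairing. ∎

Opening all links of an active sequence gives a recoverable pairing: rejoin them in the order $e_t,\dots,e_1$. When $e_i$ is reached, its activity witnesses vanish on all other loose ports.

## III. Typical Networks

### A. Four Properties

Let $N$ be the number of nodes, and assume

$$
M\le N\le M\exp(w/50),\qquad \ln M\ge w^{13}. \tag{S5}
$$

Put $s_*=N\exp(-w^3)$ and $u=\lceil N\exp(-2w^3)\rceil$. Both are at least $\sqrt M$.

**Definition 3** (Typical network). A network is *typical* if it has the following properties.

- **(T1)** It has at most $2KN$ links.
- **(T2)** Every set of $u$ nodes is touched by fewer than $uw^4/2$ links.
- **(T3)** Every set of $f\le s_*$ links has at least $f-f/(10w^2)$ distinct endpoints.
- **(T4)** Let $s\in[s_*,2KN]$ be an integer and let $4^n\le w$. In any subgraph with at most $s$ links, maximum degree at most $w^4$ and any labels at all its nodes, every active sequence has length less than $s/w^7$.

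By (T2), fewer than $u$ nodes have degree above $w^4$. We call these nodes *hubs*. Also by (T2),

$$
\text{any set of at most }3u\text{ nodes is touched by at most }s_*/w^9\text{ links.} \tag{S6}
$$

**Lemma 8.** *Under Eq. (S5), a $(K,M)$-dilute network is typical with probability at least $1-2M^{-1/2}$.*

**Proof.** We use union bounds and $\binom mj\le(\mathrm em/j)^j$.

*(T1).* There are at most $NM/2$ possible links. For $j=\lfloor2KN\rfloor+1$, the probability that at least $j$ occur is at most $(\mathrm eKN/2j)^j\le(\mathrm e/4)^{2KN}$.

*(T2).* A set of $u$ nodes is touched by at most $uM$ possible links. For $j=\lceil uw^4/2\rceil$, the failure probability is at most

$$
\binom Nu\Big(\frac{\mathrm eKu}{j}\Big)^j\le \mathrm e^{3w^3u}\Big(\frac{2\mathrm eK}{w^4}\Big)^{uw^4/2}\le \mathrm e^{-u}.
$$

*(T3).* Put $\gamma=1/(10w^2)$. A violating set of $f$ links lies within $v$ nodes, where $v$ is the largest integer below $(1-\gamma)f$. The expected number of such sets is at most

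$$
\binom Nv(\mathrm ef)^f\Big(\frac KM\Big)^f\le\Big(\frac{\mathrm e^2KN}M\Big)^f\Big(\frac fN\Big)^{f-v}.
$$

Here we used $\binom Nv\le\mathrm e^f(N/f)^v$. Now $f-v\ge(1+\gamma f)/2$ and $(f/N)^{\gamma/2}\le\mathrm e^{-w/20}$. By Eq. (S5), the bound is at most $2^{-f}\sqrt{f/N}$. Its sum over $f$ is below $1.5M^{-1/2}$.

*(T4).* Fix $s$ and $n$, and put $t=\lceil s/w^7\rceil$. A labelled subgraph with an active sequence of length $t$ is specified by four pieces of data.

1. *The links outside the sequence.* Weighting each by the factor $K/M$ from Eq. (2), their choices contribute at most
$$
\sum_{j\le s}\frac{(KN/2)^j}{j!}\le\Big(\frac{2\mathrm eKN}s\Big)^s\le\mathrm e^{2w^3s}.
$$
2. *The number of loose ports at each node* after the sequence is opened. There are at most $\binom{N+2t}{2t}\le(\mathrm eN/t)^{2t}\le\mathrm e^{4w^3s}$ choices.
3. *The labels.* At a node with $k_v$ ports, a label is spanned by $nk_v$ vectors of length $2nk_v$. Since $\sum_vk_v^2\le2w^4s$, there are at most $2^{4n^2w^4s}$ choices.
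4. *The pairing of the loose ports.* By Lemma 7, there are at most $4^{nt}$ choices.

The $t$ links of the sequence contribute a further probability factor $(K/M)^t\le K^s\exp(-w^6s)$. Since $n\le\log_4w$, the product of all these factors is at most $\exp(w^5s-w^6s)\le\mathrm e^{-s}$. Summing over $n$ and $s\ge s_*$ completes the proof. ∎

### B. Small Pruned Subgraphs

**Lemma 9.** *Let $H$ be pruned and let $B$ be a set of repeaters. Suppose that $f\le s_*$ links of $H$ touch $B$, and that they all belong to one typical network. If these links have $z$ distinct endpoints outside $B$, then $f\le3\ell z$.*

**Proof.** Consider the graph formed by these links, and let $v$ be its number of nodes. Call a node *plain* if it lies in $B$ and has degree two. Let $\beta$ be the number of other nodes. Those in $B$ have degree at least three, so

$$
2(f-v)=\sum(\deg-2)\ge(\beta-z)-z.
$$

There is no cycle of plain nodes, since it would be a component of $H$ without a user. The links therefore split into paths, possibly closed, with plain interiors and non-plain ends. By (T3), the number of these paths is

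$$
f-(v-\beta)\le3(f-v)+2z\le\frac{3f}{10w^2}+2z.
$$

Each has at most $\ell\le w^2$ links because $H$ is pruned. Thus $f\le0.3f+2\ell z$. ∎

### C. Thinning a Network

**Lemma 10.** *Consider a configuration on $H$ with floor $w^{-5}$. Let $W$ be a set of repeaters with stabiliser effects. Suppose that $H[W]$ is a subgraph of a typical network and has maximum degree at most $w^4$. Let $s\in[s_*,2KN]$ be an integer such that at most $s$ links lie inside $W$ and at most $s/w^8$ links leave it.*

*Then the output is a sum of outputs of configurations with the following properties.*

- *Only links inside $W$ are changed. Each is kept, deleted, or reduced by $w^{-5}I$.*
- *Stabiliser effects remain stabiliser effects.*
- *Except with probability at most $\exp(-s_*/w^6)$, at most $s/4$ links remain inside $W$.*

**Proof.** Keep the initial labels fixed and start with $S=\varnothing$. While some untested link inside $W$ is active given $S$, test it with strength $w^{-5}$. If it is erased, add it to $S$. Stop when there is no such link or when $\lfloor s/4\rfloor$ tests have been made. Then apply Lemma 5.

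The erased links, in order, form an active sequence. By (T4) and Lemma 6, their number is always at most

$$
\frac{s}{w^7}+\frac{2ns}{w^8}\le\frac{2s}{w^7}.
$$

Each test erases its link with conditional probability at least $w^{-5}$. The probability of making $\lfloor s/4\rfloor$ tests is therefore at most

$$
\Pr\!\Big[\operatorname{Bin}(\lfloor s/4\rfloor,w^{-5})\le\frac{2s}{w^7}\Big]\le\exp\!\Big(-\frac s{40w^5}\Big)\le\exp\!\Big(-\frac{s_*}{w^6}\Big).
$$

Here the mean is at least $s/(5w^5)$, and we used the Chernoff bound at half the mean.

In every other case, all links that are still active have been tested. There are at most $s/4$ of them, and Lemma 5 deletes all other links inside $W$. ∎

We call one application of this lemma a *round*. It *succeeds* if at most $s/4$ links remain inside $W$.

## IV. Entanglement Range of Random Networks

**Theorem 1.** *For every $K\ge1$ there is $w_0$ such that a $(K,N)$-dilute network on $N$ nodes has the following property with probability $1-o(1)$.*

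*Let $w$ be any integer with $w_0\le w\le(\ln N)^{1/13}$. Let the links be Pauli channels with all probabilities at least $p$, and let $p^n\ge1/w$. Take any users at distance $D\ge250\,w\ln w$. Take any protocol of block length $n$ in which all but at most $N\exp(-2w^3)$ repeaters are stabiliser repeaters. Then the users' state is separable for every measurement record.*

**Proof.** Apply Lemma 8 with $M=N$. By a union bound, the network is typical for all the stated values of $w$ with probability $1-o(1)$. Fix such a network and the effects supplied by Lemma 1.

Let $U$ consist of the users, the hubs and the unrestricted repeaters, and put $W=P\setminus U$. Since $|U|\le3u$, Eq. (S6) shows that at most $s_*/w^9$ links touch $U$.

Consider any link operators with floor $1/(2w)$. While the current graph has $s\ge s_*$ links, perform a round on $W$, and stop if it fails. A successful round leaves at most $s/4+s/w^9\le s/2$ links. By (T1), at most $2w^3$ rounds are performed. The floor thus never falls below

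$$
\frac1{2w}-\frac{2w^3}{w^5}\ge\frac1{4w}.
$$

The probability of a failure is at most

$$
\epsilon=2w^3\exp(-s_*/w^6)\le\exp(-s_*/w^7).
$$

If no round fails, fewer than $s_*$ links remain. Apply Lemma 4, and then Lemma 9 with $B$ the set of all repeaters. Here $z\le2$, so each pruned graph has at most $6\ell<D$ links. It cannot connect the users, and its output is a product.

We have shown that every choice of link operators with floor $\nu=1/(2w)$ gives an $\epsilon$-separable output. The users touch $j\le s_*/w^9$ links, so

$$
(\nu/d)^j\ge\exp(-wj)\ge\exp(-s_*/w^8)\ge\epsilon.
$$

Lemma 2 gives exact separability at floor $1/w$, and Lemma 1 completes the proof. ∎

To apply the theorem to regular networks, we check Eq. (2). Pair $k$ ports per node uniformly at random. For $f\le kN/2$, a given set of $f$ links appears with probability at most

$$
\frac{k^{2f}}{(kN-1)(kN-3)\cdots(kN-2f+1)}\le\Big(\frac{2\mathrm ek}N\Big)^f.
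$$

For fixed $k$, the probability that the result is simple and triangle-free tends to a positive constant [16]. Conditioning on simplicity, or on both properties, gives the corresponding uniform distribution and changes only $K$.

**Corollary 1.** *Fix $k\ge3$ and a Pauli channel whose four probabilities are positive and have Shannon entropy below one bit. There are constants $c,C,D_0>0$ such that the following holds with high probability in a uniformly random $k$-regular network of these channels. For every user pair at distance $D\ge D_0$:*

- *no stabiliser protocol with $n\le c\ln D$ produces entanglement;*
- *some stabiliser protocol with $n\le C\ln D$ produces a Bell pair of fidelity at least $1-1/D$.*

**Proof.** The diameter is $O(\ln N)$ with high probability [16]. For large $D_0$ and $N$, Theorem 1 therefore applies with $w=\lfloor D^{1/14}\rfloor$. It excludes every $n\le\ln w/\ln(1/p)$.

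Conversely, the entropy assumption gives stabiliser codes that send one qubit in $n$ channel uses with error $\exp(-\Omega(n))$ [23]. Relay half of a Bell pair along a shortest path, decoding and re-encoding at each repeater. The total error is at most $D\exp(-\Omega(n))$. ∎

**Corollary 2.** *Consider either of the following random networks:*

1. *a uniformly random triangle-free $3$-regular graph;*
2. *the line graph of a uniformly random triangle-free $4$-regular graph.*

*The first has the degree and adjacent neighbour sharing of the honeycomb lattice, and the second has those of the triangular lattice. Fix $n$ and $p>0$, and let the links be Pauli channels with all probabilities at least $p$. There is a constant $D_1(n,p)$ such that, with high probability, no stabiliser protocol of block length $n$ entangles users at distance greater than $D_1$.*

**Proof.** In the first network, adjacent nodes share no neighbours, and Theorem 1 applies directly.

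In the line graph of a triangle-free $4$-regular graph $G$, every node has degree six and adjacent nodes share two neighbours. We simulate its protocols on $G$. Assign each link $e$ of $G$ to one of its endpoints, which will perform the operations of node $e$ of the line graph.

Let $\mathcal D$ be the depolarising channel in which each error has probability $p/2$. Every two-qubit Bell-diagonal state $\rho\ge pI$ can be written as $(\mathcal D\otimes\mathcal D)(\rho')$, where

$$
\rho'=\frac{\rho-(p-p^2)I}{(1-2p)^2}
$$

is a Bell-diagonal state. For each pair of links $e,f$ meeting at $v$, node $v$ prepares $n$ copies of the appropriate $\rho'$. It delivers their halves to the nodes assigned to $e$ and $f$. Each half passes through $\mathcal D$, either locally or along the corresponding link of $G$.

This supplies all the Choi states of the line graph by stabiliser operations, with $3n$ uses of each link of $G$. The distance between the users decreases by at most one. Apply Theorem 1 to $G$ with $p/2$ in place of $p$. ∎

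## V. Nodal Densities and Two-Dimensional Networks

**Theorem 2.** *For every $K\ge1$ there is $M_0$ such that the following holds for $M\ge M_0$.*

*Fix a finite set of nodes in the plane, with at most $M$ in each closed axis-parallel $2\times2$ square. Link pairs at distance at most one independently, each with probability at most $K/M$. Fix users with $|a-b|\ge(\ln M)^3$. Let the links be Pauli channels with all probabilities at least $p$, and let $p^{-n}\le(\ln M)^{1/14}$.*

*Then, with probability at least $1-\exp(-|a-b|/(\ln M)^3)$ over the network, every stabiliser protocol of block length $n$ leaves the users separable for every measurement record.*

**Proof.** Put

$$
w=\lfloor(\ln M)^{1/13}\rfloor,\qquad R=\lceil(\ln M)^2\rceil,\qquad N=4R^2M.
$$

For large $M$, Eq. (S5) holds and $p^n\ge1/w$. Here $N$ bounds the size of a local region, rather than that of the whole network.

Tile the plane with $R\times R$ squares. For a tile $T$, let $T_i$ be the set of nodes within distance $i$ of it in the maximum norm. The set $T_R$ has at most $N$ nodes. Pad its induced network with isolated nodes so that it has exactly $N$. This network is $(K,M)$-dilute, and we call the tile typical if the network is. By Lemma 8, each tile is atypical with probability at most $2M^{-1/2}$.

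*Step 1: thinning around a tile.* Fix the network and any configuration with stabiliser effects and floor $1/(2w)$. Process in turn each typical tile for which $T_R$ contains neither user. Only finitely many tiles have $T_R\ne\varnothing$.

Start with $i=R-1$, and let $s$ be the number of remaining links touching $T_i$. Suppose that $s\ge s_*$. The links leaving $T_{i-1},\dots,T_{i-w^9}$ form disjoint sets, and all of them touch $T_i$. Hence at most $s/w^9$ links leave one of these regions, say $T_{i'}$.

Let $W$ be $T_{i'}$ without its hubs. By Eq. (S6), at most $2s/w^9\le s/w^8$ links leave $W$, so we may perform a round. If it succeeds, at most $s/4+2s/w^9\le s/2$ links touch $T_{i'}$. Replace $i$ by $i'$ and repeat. If a round fails, abandon the tile.

There are at most $2w^3$ rounds, so $i$ decreases by at most $2w^{12}<R/2-1$. Call the tile *cleared* if the procedure reaches $s<s_*$. Conditionally on the earlier tiles, it is abandoned with probability at most

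$$
2w^3\exp(-s_*/w^6)\le M^{-1/2}.
$$

Each node belongs to at most $16$ of the regions $T_R$. The floor therefore stays at least $1/(2w)-32/w^2\ge1/(4w)$ throughout.

*Step 2: pruning empties the cleared tiles.* After all tiles have been processed, apply Lemma 4. Fix a resulting pruned graph and a cleared tile, and let $f_i$ count the links touching $T_i$.

For $1\le i\le R/2$ we have $f_i<s_*$. A link leaving $T_i$ cannot touch $T_{i-1}$, so Lemma 9 gives $f_i\le3\ell(f_i-f_{i-1})$. Consequently,

$$
f_0\le s_*\Big(1-\frac1{3\ell}\Big)^{\lfloor R/2\rfloor}<1.
$$

No remaining link touches a node of a cleared tile.

*Step 3: a Peierls argument.* Put $m=\lfloor|a-b|/(\sqrt2R)\rfloor$. If the users are still connected, there is a self-avoiding path of $m$ uncleared tiles starting from the tile of $a$, in which consecutive tiles share a side or a corner. There are at most $8^m$ possible paths.

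From each path, discard the at most $32$ tiles whose regions $T_R$ contain a user. Among the rest, choose at least $(m-32)/16\ge m/32$ tiles whose two indices agree modulo four. Their regions $T_R$ are disjoint. Each chosen tile that is uncleared must be atypical or abandoned.

By Step 1, the output is therefore $g$-separable, where

$$
g=\sum_{\rm paths}\ \prod_{T\ \rm chosen}\Big(\mathbf 1[T\text{ is atypical}]+M^{-1/2}\Big).
$$

The quantity $g$ depends only on the network, so this holds for all the configurations considered. Disjoint regions are independent, and hence

$$
\mathbb E\,g\le8^m(3M^{-1/2})^{m/32}\le\mathrm e^{-2m}
$$

for large $M$. By Markov's inequality, $g\le\mathrm e^{-m}$ except with probability $\mathrm e^{-m}$.

*Step 4: exact separability.* Let $j$ be the number of links touching the users. For large $M$ we have $m/w\ge2\mathrm e^2K$. A union bound over their at most $2M$ possible links then gives $\Pr[j\ge m/w]\le\mathrm e^{-m/w}$.

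Outside these two exceptional events, with $\nu=1/(2w)$,

$$
(\nu/d)^j\ge\mathrm e^{-wj}\ge\mathrm e^{-m}\ge g.
$$

Lemmas 2 and 1 now give separability for every protocol and record. Finally, $m\ge|a-b|/(2(\ln M)^2)$, so the total exceptional probability is at most

$$
2\mathrm e^{-m/w}\le\exp\!\big(-|a-b|/(\ln M)^3\big).\qquad∎
$$
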